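\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,booktabs}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textit{Many Small Independent Leakages:}\\ A Gaussian Worst Case for Guessing Entropy vs.\ Information of Order $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We use Rényi informations of complex order to determine how far the guessing entropy of an $M$-ary key can fall under several independent leakages, such as those of its subkeys or of traces with uniformly random plaintexts. For a uniform key whose subkeys leak separately, the guessing entropy is given exactly by a one-dimensional integral of a product of per-subkey terms. We deduce a closed-form, non-asymptotic lower bound in terms of the individual informations of order $1/2$. Over subkeys of unrestricted size, it is asymptotically optimal at all leakage levels when no leakage dominates. For many small leakages of total information $s$ the bound becomes $\frac12+MQ(\sqrt{2s})$. Thus Gaussian leakage is the worst case, whether or not a central limit theorem holds. Within half a guess, it is also the worst case for every nonuniform prior. For the other guessing moments of a uniform key, at the matching Rényi order, we find the worst case up to a constant factor. For many small leakages of large total information we find the sharp constant, which comes from Poisson leakage. Finally, for many small leakages in any fixed symmetric additive noise of finite Fisher information, the optimal bound in terms of the total Shannon information $I$ is $\frac12+MQ(\sqrt I)$. Its exponent is half that of the optimal general bound.
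\end{abstract}

\section{Introduction}

A side-channel attack ends with an enumeration: the attacker sorts the $M$ possible keys by posterior probability and tries them in turn. The mean rank $G$ of the true key is the \emph{guessing entropy}~\cite{massey}, a standard figure of merit for cryptographic devices~\cite{smy}. Its generalizations are the moments $G_\rho$ of the rank~\cite{arikan}. For a uniform key, the \emph{guessing advantage} is
\begin{equation}
\Delta G\triangleq\tfrac{M+1}{2}-G .
\end{equation}

An evaluator can measure the information leaked by one intermediate value in one trace, either as a mutual information or as an $\alpha$-information~\cite{sibson}. Countermeasures make this quantity small. The attacker, however, collects a great many such leakages, over all subkeys and all traces. The question for the evaluator is therefore how small the guessing entropy of the \emph{whole} key can be, given the information in \emph{each} leakage.

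For a single leakage the question is settled. After the inequalities of Massey~\cite{massey} and Arikan~\cite{arikan} and their refinements~\cite{sasonverdu,rioul}, Béguinot and Rioul~\cite{br} found the optimal lower bound on $G_\rho$ for all $M$, $\rho$ and $\alpha$. Further rank statistics are bounded through mutual information in~\cite{rankstat}. Such inequalities are applied to full keys by adding up the informations~\cite{choudary}, which ignores how the leakage is structured. Béguinot and Rioul regard the direct evaluation for a full key as intractable, and they ask for sharper bounds under additive noise and for nonuniform priors.

Other methods do use the structure. Histograms~\cite{psg} bracket the rank for one given observation, and must then be averaged over observations. Normal approximations~\cite{selcuk,geea} give the mean rank directly. They assume that the scores are nearly Gaussian, which small independent leakages need not be: in the random probing model they never are. The related tensorization results for total variation~\cite{kontorovich,smirnov} hold up to constant factors in the advantage, and so do not locate a guessing entropy far below $M$.

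In this paper we give an exact formula for the guessing entropy of a full key (Theorem~\ref{th:exact}). Its integrand is a product of \emph{nonnegative} factors, so each leakage can be bounded on its own. This yields our main result (Theorem~\ref{th:gauss} and Corollary~\ref{cor:limit}). Once calibrated by the information of order $1/2$, the normal approximation is a rigorous lower bound for arbitrary independent leakages, up to an explicit correction that vanishes for small leakages. We then treat all moments (Theorem~\ref{th:moments}), and Shannon's information under symmetric additive noise of finite Fisher information (Theorem~\ref{th:additive}). Table~\ref{tab} compares the resulting optimal bounds with those of~\cite{br}. We close with the Hamming weight and random probing models.

\begin{table}[h]
\centering
\caption{Optimal bounds as $M\to\infty$, for total information $s$ (order $1/2$) or $I$ (Shannon), in nats.}
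\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
& $\Delta G/M$ & $G/M$\\
& small total & large total\\
\midrule
Any leakage~\cite{br} & $\sqrt{s/3}$ & $e^{-s}/s$\\
Many small leakages (Cor.~\ref{cor:limit}) & $\sqrt{s/\pi}$ & $e^{-s}/\sqrt{4\pi s}$\\
\midrule
Any leakage~\cite{br} & $\sqrt{I/6}$ & $e^{-I-1}$\\
Many small, additive (Thm.~\ref{th:additive}) & $\sqrt{I/(2\pi)}$ & $e^{-I/2}/\sqrt{2\pi I}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations}

Logarithms are natural. The standard normal density is $\phi$ and its tail function is $Q$. The key $K$ takes $M$ values with probabilities $p_k>0$. It is uniform unless stated otherwise. The public variable $T$ is independent of $K$. For $j=1,\dots,n$, the device computes a finite-valued sensitive variable
\[
X_j=F_j(K,T,Y_1,\dots,Y_{j-1}),
\]
and leaks $Y_j$ through a channel of density $w_j(\cdot|X_j)$ that uses fresh noise. We write $X$, $Y$ and $F$ for the corresponding vectors. The $\rho$th moment of the rank of $K$ given $(T,Y)$ is $G_\rho$, and $G=G_1$. Throughout, the leakages are \emph{independent} in the following sense.
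\begin{itemize}
\item[(A)] For all fixed $k$ and $y$, the components of $F(k,T,y)$ are independent, with laws $P_j$ that do not depend on $(k,y)$.
\end{itemize}
The pairs $(X_j,Y_j)$ are then independent, with laws $P_jw_j$. Three situations are covered.
\begin{enumerate}
\item A \emph{full key} is a uniform $K=(K_1,\dots,K_n)$ whose subkeys leak separately. This is equivalent to $X_j=K_j+T_j$ with modular addition and uniform $T$.
\item Each $X_j$ is an S-box output for a key byte and a fresh uniform plaintext byte, over any number of traces. Fresh masks are part of the channel $w_j$.
\item Arbitrary bits of a computation, with adaptively chosen inputs, leak as $\pm a$ in symmetric additive noise. Multiplying each leakage by a public random sign gives~(A).
\end{enumerate}
We speak of an \emph{ideal cipher} if, moreover, $F(k,T,y)$ and $F(k',T,y)$ are independent whenever $k\neq k'$.

Let $L_j(x,y)=w_j(y|x)/\sum_{x'}P_j(x')w_j(y|x')$ and $L=\prod_jL_j$. The symbols $\E_X$, $\E_Y$, $\E_T$ denote expectations over the marginal laws, so that $\E_XL=1$. To an order $\rho>0$ we always associate $\alpha=\frac1{1+\rho}$. Sibson's information $s_j=I_\alpha(X_j;Y_j)$ is defined by
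\begin{equation}
e^{-\rho s_j}\triangleq\E_Y\bigl(\E_XL_j^\alpha\bigr)^{1+\rho}.
\end{equation}
For uniform $X_j$ it is the information advantage $\Delta H_\alpha$ of~\cite{br}. We assume $s_j>0$, define $\theta_j>0$ by $\cosh\theta_j=e^{(1-\alpha)s_j}$, and set
\begin{equation}
s=\sum_js_j,\quad V=\sum_j\theta_j^2,\quad\theta=\max_j\theta_j,\quad N=\frac V{\theta^2}.
\end{equation}
Thus $N$ is the effective number of leakages, equal to $n$ when all $s_j$ are equal. For $\rho=1$ we have $s_j\le\theta_j^2$, and $\theta_j^2/s_j\to1$ as $s_j\to0$. By \emph{many small leakages of total information $S$} we mean a sequence of models in which $\max_js_j\to0$ and $s\to S\in(0,\infty)$.

For real $v$ let $z=\frac{1+iv}2$, with $0^z=0$, and define
\begin{equation}
\Lambda_j(v)\triangleq\E_Y\bigl|\E_XL_j^{z}\bigr|^2,\qquad\Lambda\triangleq\prod_j\Lambda_j .
\end{equation}
We view $-\ln\Lambda_j(v)$ as an information of complex order $z$. Clearly $0\le\Lambda_j(v)\le\Lambda_j(0)=e^{-I_{1/2}(X_j;Y_j)}$. Finally, $\nu(dv)=dv/(\pi(1+v^2))$ is the Cauchy law, and
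\begin{equation}
R(\sigma)\triangleq\int e^{-\sigma^2v^2/2}d\nu=\int e^{-\sigma|x|}\phi(x)\,dx .
\end{equation}
Explicitly, $R(\sigma)=2e^{\sigma^2/2}Q(\sigma)$.

\section{Optimal Lower Bounds on $G_\rho$ for Independent Leakages}

\subsection{$G$ vs.\ Informations of Complex Order}

\begin{theorem}\label{th:exact}
The guessing entropy of a full key is
\begin{equation}\label{eq:exact}
G=\frac12+\frac M{2\pi}\int_{\R}\frac{\Lambda_1(v)\cdots\Lambda_n(v)}{1+v^2}\,dv .
\end{equation}
In every model satisfying (A), and for every prior,
\begin{equation}\label{eq:general}
2G-1\ge\int\Bigl|\sum_kp_k^z\Bigr|^2\Lambda\,d\nu .
\end{equation}
For an ideal cipher, the two sides of~\eqref{eq:general} differ by $\int(1-\Lambda)\,d\nu\le1$.
\end{theorem}

For a uniform key $|\sum_kp_k^z|^2=M$. So, for given $P_j$ and $w_j$, the right side of~\eqref{eq:exact} is within half a guess of the least guessing entropy of any cipher satisfying~(A).

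\begin{IEEEproof}
A pmf $r$ sorted in decreasing order satisfies $\sum_{k,k'}\min(r_k,r_{k'})=\sum_i(2i-1)r_i$. Since $\int e^{ivx}d\nu=e^{-|x|}$, we also have for $a,b\ge0$
\begin{equation}\label{eq:min}
\min(a,b)=\int a^z\,\overline{b^z}\,d\nu .
\end{equation}
Given $(T,Y)=(t,y)$, the posterior is proportional to the numbers $p_kL(F(k,t,y),y)$. Their sum is the density of $(T,Y)$ with respect to the product of its marginals. Therefore
\[
2G-1=\int\E_Y\E_T\Bigl|\sum_kp_k^z\,L(F(k,T,Y),Y)^z\Bigr|^2d\nu .
\]
Fix $v$ and $Y$. By (A), the inner sum has mean $(\sum_kp_k^z)\,\E_XL^z$ over $T$. Dropping its variance gives~\eqref{eq:general}. For a full key the sum does not depend on $T$, which gives~\eqref{eq:exact}. For an ideal cipher its terms are uncorrelated, so its variance is $\sum_kp_k(1-|\E_XL^z|^2)$.
\end{IEEEproof}

\begin{remark}
Identity~\eqref{eq:min} is classical. It underlies the numerical inversion of pairwise error probabilities~\cite{biglieri} and the feature map of the intersection kernel~\cite{vedaldi}. The expression of $G$ through pairs of keys is the starting point of~\cite{geea}. What we use below is that the sum over all pairs is a squared modulus.
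\end{remark}

\subsection{$G$ vs.\ $I_{1/2}$}

\begin{theorem}\label{th:gauss}
Let $\rho=1$ and $\sigma^2=2V+\theta^2$. For a uniform key under (A),
\begin{equation}\label{eq:gauss}
\frac{2G-1}M\ \ge\ B\triangleq e^{-s}R(\sigma)\ \ge\ 2Q(\sigma).
\end{equation}
Conversely, there are absolute constants $C$ and $N_0$ with the following property. For all $s_1,\dots,s_n>0$ such that $N\ge N_0$, some full key with large enough subkeys has exactly these informations and satisfies
\begin{equation}\label{eq:tight}
\frac{2G-1}M\le B+C\sqrt{\frac{\ln N}N}\,\min(B,1-B).
\end{equation}
\end{theorem}

Since $\Delta G=\frac M2(1-\frac{2G-1}M)$, this determines both the least guessing entropy and the greatest guessing advantage with vanishing \emph{relative} error. The error is uniform over all leakage levels.

The proof needs two lemmas, which we state for every $\rho$. Put $m_j(y)=\E_XL_j(X,y)^\alpha$. The \emph{tilted law} reweights the law of $Y_j$ by $e^{\rho s_j}m_j^{1+\rho}$, and then draws $X_j$ from $P_jL_j^\alpha/m_j$, independently over $j$. Such tilts are customary in the study of guessing~\cite{arikan,beirami}. We write $\tE$ for the tilted expectation, and put
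\begin{gather*}
\xi_j=\alpha\ln L_j(X_j,Y_j),\qquad\xi=\textstyle\sum_j\xi_j,\\
\chi(x)=\rho e^{-x}+e^{\rho x}-1-\rho\ \ge0 .
\end{gather*}

\begin{lemma}\label{lem:tilt}
We have $\tE\chi(\xi_j)\le(1+\rho)(\cosh\theta_j-1)$ and $\tE\xi_j^2\le\theta_j^2/\min(1,\rho)^2$.
\end{lemma}

\begin{IEEEproof}
By definition, $\tE[e^{-\xi_j}|Y_j]\le1/m_j$ and $\tE[e^{\rho\xi_j}|Y_j]=1/m_j$. Also $\tE m_j^{-(1+\rho)}=e^{\rho s_j}$, so Jensen's inequality gives $\tE[1/m_j]\le\cosh\theta_j$. This proves the first claim.

Let $r=\min(1,\rho)$. On $[-1,\rho]$ the function $t\mapsto e^{tx}$ lies below its chord. Averaging over $t=\pm r$ gives $\cosh(rx)\le1+\chi(x)/(1+\rho)$. Hence $\tE\cosh(r\xi_j)\le\cosh\theta_j$. The second claim follows because $u\mapsto\cosh\sqrt u$ is convex and increasing.
\end{IEEEproof}

\begin{lemma}\label{lem:realize}
Let $\mu$ be a probability law on $\R$ with compact support, and define $s(\mu)$ by
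\[
e^{\rho s(\mu)}=\Bigl(\int e^{-x}d\mu\Bigr)^{\rho}\int e^{\rho x}d\mu .
\]
Let $s_j>s(\mu)$. For every large integer $b$ there is a channel, with uniform input on at least $b$ values, whose information is exactly $s_j$. Its tilted laws of $\xi_j$ given $Y_j$ are all translates of one law $\mu_b$, and $\mu_b\to\mu$ weakly as $b\to\infty$.
\end{lemma}

\begin{IEEEproof}
Let $x_1,\dots,x_b$ be the quantiles of orders $(i-\frac12)/b$ of the law proportional to $e^{-x}\mu(dx)$. To a uniform input on $\mathbb Z_b$, add noise with pmf proportional to $e^{(1+\rho)x_i}$. Up to translation, the tilted law $\mu_b$ puts mass proportional to $e^{x_i}$ at $x_i$. Thus $\mu_b\to\mu$, and the information is $s(\mu_b)\to s(\mu)$.

Now append an independent symbol, uniform on $b'\ge e^{s_j}$ values, which is disclosed with probability $\eta$ and erased otherwise. This only translates $\xi_j$ by a function of the output. It multiplies $e^{-\rho I_\alpha}$ by $1-\eta+\eta b'^{-\rho}$. For large $b$, some $\eta$ therefore gives information $s_j$.
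\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gauss}]
\emph{One leakage.} For $0<a\le\pi/2$ and all real $t$,
\[
\cos t\ge\cos a-\frac{\sin a}{2a}(t^2-a^2).
\]
Indeed, the difference is even and vanishes at $a$. Its derivative $t(\frac{\sin a}a-\frac{\sin t}t)$ is negative on $(0,a)$ and positive on $(a,\infty)$. Take $t=v\xi_j$ and $a=|v|\theta_j$. Lemma~\ref{lem:tilt} gives $\tE\cos(v\xi_j)\ge\cos(v\theta_j)$. Hence, for $|v|\theta_j\le\pi/2$,
\begin{equation}\label{eq:cos}
\Lambda_j(v)=e^{-s_j}\,\tE\bigl|\tE[e^{iv\xi_j}|Y_j]\bigr|^2\ge e^{-s_j}\cos^2(v\theta_j).
\end{equation}
This is a form of the Mandelstam--Tamm inequality~\cite{mt}.

\emph{All leakages.} The function $t^{-2}\ln\cos t$ decreases on $(0,\pi/2)$ from $-\frac12$ to $-\infty$. Let $c(v)=\cos^{2N}(v\theta)$ for $|v|\theta\le\pi/2$, and $c(v)=0$ otherwise. By~\eqref{eq:cos}, and because $\Lambda\ge0$,
\begin{equation}\label{eq:pointwise}
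\Lambda(v)\ge e^{-s}c(v)\qquad\text{for all }v.
\end{equation}
The same monotonicity shows that $c(v)-e^{-\sigma^2v^2/2}$ changes sign once on $(0,\infty)$, from positive to negative, at some $v_0$. By log-convexity of the Gamma function,
\[
\int c\,dv=\frac{\sqrt\pi\,\Gamma(N+\frac12)}{\theta\,\Gamma(N+1)}\ge\frac{\sqrt\pi}{\theta\sqrt{N+1/2}}=\frac{\sqrt{2\pi}}\sigma .
\]
Consequently
\[
\int\frac{c(v)-e^{-\sigma^2v^2/2}}{1+v^2}dv\ge\int\frac{c(v)-e^{-\sigma^2v^2/2}}{1+v_0^2}dv\ge0 .
\]
With Theorem~\ref{th:exact} and~\eqref{eq:pointwise}, this gives the first inequality in~\eqref{eq:gauss}. The second holds because $s\le V\le\sigma^2/2$.

\emph{Optimality.} Let $\varepsilon^2=4\ln N/N$, with $N$ so large that $\varepsilon\le\frac12$. Let $\zeta$ be the sum of a random sign times $1-\varepsilon$ and an independent uniform variable on $[-\varepsilon,\varepsilon]$. Its characteristic function is
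\[
\omega(t)=\cos((1-\varepsilon)t)\,\frac{\sin\varepsilon t}{\varepsilon t}.
\]
Since $|\zeta|<1$ almost surely, the law $\mu_j$ of $\theta_j\zeta$ has $s(\mu_j)<s_j$. By Lemma~\ref{lem:realize}, \eqref{eq:exact} and dominated convergence, there are full keys with informations $s_j$ for which $\frac{2G-1}M$ approaches $e^{-s}\int\prod_j\omega(\theta_jv)^2d\nu$. As in~\cite{ball}, apply Hölder's inequality with exponents $N_j=V/\theta_j^2\ge N$. The last integral is then at most
\begin{equation}\label{eq:holder}
\max_j\int|\omega(\theta_jv)|^{2N_j}d\nu .
\end{equation}

On the range $|v|\theta_j\le\pi/2$ we use $\cos t\le e^{-t^2/2}$. This range contributes at most $R(\lambda\sigma)$, where $\lambda=(1-\varepsilon)\sqrt{2N/(2N+1)}$. The function $\sigma R(\sigma)$ increases, and $R$ is convex with $R(0)=1$. Therefore
\[
R(\lambda\sigma)-R(\sigma)\le(\lambda^{-1}-1)\min\bigl(R(\sigma),1-R(\sigma)\bigr).
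\]

On the remaining range, $(\frac{\sin t}t)^2\le(1+t^2/3)^{-1}$ gives $\omega(\theta_jv)^2\le e^{-\varepsilon^2/2}$. This range has $\nu$-measure at most $\sigma$, so it contributes at most $\sigma/N^2$. Since $\int\omega^2dt\le\pi/\varepsilon$, it also contributes at most
\[
e^{-(N_j-1)\varepsilon^2/2}\frac{\sqrt{N_j}}{\varepsilon\sqrt V}=O\Bigl(\frac1{N\sigma}\Bigr),
\]
because the left side decreases in $N_j$ for $N_j\ge N$.

Now $\min(\sigma,1/\sigma)=O(\min(R(\sigma),1-R(\sigma)))$. Hence~\eqref{eq:holder} is at most $R(\sigma)+O(\varepsilon)\min(R(\sigma),1-R(\sigma))$. Multiplying by $e^{-s}$, and using $e^{-s}(1-R(\sigma))\le1-B$, gives~\eqref{eq:tight}.
\end{IEEEproof}

For small leakages the correction disappears and we obtain the exact joint range. As~\eqref{eq:pointwise} holds at every $v$, the same leakage is the worst case for all priors at once.

\begin{corollary}\label{cor:limit}
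Let $\rho=1$, and consider many small leakages of total information $S$.

(a) For full keys, the possible limits of $\frac{2G-1}M$ are exactly the points of
\begin{equation}
\bigl[\,2Q(\sqrt{2S}),\ e^{-S}\,\bigr],
\end{equation}
and all of them occur with one-bit subkeys. The limit is the left endpoint if and only if the log-likelihood ratio between the true key and an independent uniform key converges in distribution to $\mathcal N(4S,8S)$.

(b) Under (A), for every fixed prior,
\begin{equation}\label{eq:prior}
\liminf G\ge\frac12+\sum_{k,k'}p_k\,Q\Bigl(\sqrt{2S}+\frac{\ln(p_k/p_{k'})}{\sqrt{8S}}\Bigr).
\end{equation}
Ideal ciphers whose bits leak in Gaussian noise attain this bound within half a guess.
\end{corollary}

\begin{IEEEproof}
Here $\sigma^2\to2S$ and $c(v)\to e^{-Sv^2}$. The limits in (a) lie in the interval, by~\eqref{eq:gauss} and $\Lambda\le e^{-s}$. A bit that leaks as $\pm a$ in standard Gaussian noise has $\Lambda_j=\frac12(1+e^{-(1+v^2)a^2/2})$. A bit disclosed with probability $\eta$ has $\Lambda_j=1-\eta/2$. Spend a total $S'\in[0,S]$ on bits of the first kind and $S-S'$ on bits of the second kind. Then $\Lambda\to e^{-S-S'v^2}$. The resulting limits $e^{-S}R(\sqrt{2S'})$ fill the interval.

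Let $D\in(-\infty,+\infty]$ be half the log-likelihood ratio in (a). Then $\Lambda(v)=\E e^{(iv-1)D}$ and $\frac{2G-1}M=\E\min(1,e^{-2D})$. So if $D\to\mathcal N(2S,2S)$, the limit is $2Q(\sqrt{2S})$. Conversely, suppose that this is the limit. By~\eqref{eq:pointwise}, $\Lambda\to e^{-S(1+v^2)}$ in $L^1(\nu)$. The measures $e^{-x}\PP(D\in dx)$ on $\R$ then converge vaguely to $e^{-S}\mathcal N(0,2S)$. Hence the law of $D$ converges vaguely to the probability law $\mathcal N(2S,2S)$, and therefore in distribution.

For (b), \eqref{eq:general} and~\eqref{eq:pointwise} give
\[
\liminf(2G-1)\ge\int\Bigl|\sum_kp_k^z\Bigr|^2e^{-S(1+v^2)}d\nu .
\]
Expand the square. With $\tau=\sqrt{2S}$ and $x=\frac12\ln(p_k/p_{k'})$, the integral $\int e^{ivx-\tau^2(1+v^2)/2}d\nu$ equals $e^xQ(\tau+x/\tau)+e^{-x}Q(\tau-x/\tau)$. This gives~\eqref{eq:prior}. The last claim follows from Theorem~\ref{th:exact} with $S'=S$.
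\end{IEEEproof}

\begin{remark}
Assumption (A) cannot be weakened to independence given the key. The $M$ leakages $Y_j=\mathbf 1\{K=j\}$ have $\max_js_j\to0$ and $s\to2$ as $M\to\infty$, yet they give $G=1$.
\end{remark}

\subsection{$G_\rho$ vs.\ $I_\alpha$}

For a full key, Arikan's inequalities~\cite{arikan} place $G_\rho$ between $M^\rho e^{-\rho s}$ and the same quantity divided by $(1+\ln M)^\rho$. The next theorem identifies the factor that is really lost.

\begin{theorem}\label{th:moments}
Let $\rho>0$ and $\alpha=\frac1{1+\rho}$. For a uniform key under (A),
\begin{equation}\label{eq:moments}
G_\rho\ge M^\rho e^{-\rho s}\Bigl[2\pi e\Bigl(1+\frac V{\min(1,\rho)^2}\Bigr)\Bigr]^{-\rho/2}.
\end{equation}
For all $n$ and $s_1,\dots,s_n$, some full key with large enough subkeys attains~\eqref{eq:moments} up to a factor depending only on $\rho$.

Let $\gamma_\rho(S)$ be the infimum of the limits of $G_\rho/M^\rho$ for many small leakages of total information $S$. As $S\to\infty$,
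\begin{equation}\label{eq:sharp}
\gamma_\rho(S)\sim\frac{e^{-\rho S}}{\sqrt{1+\rho}\,(2\pi v_\rho S)^{\rho/2}},\quad v_\rho\triangleq\sup_{x\ne0}\frac{\rho x^2}{\chi(x)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Reduction to a density.} Let $L_y^*$ be the nonincreasing rearrangement on $[0,1]$ of $L(\cdot,y)$ under the law of $X$. Let $U$ have density $\E_YL_Y^*$. We argue as in the meta-converse of channel coding~\cite{ppv}. If $\mathcal L(t,y)$ is the list of the $\ell$ most likely keys, the probability that $K$ is in the list is
\[
\E_Y\E_T\frac1M\sum_k\mathbf 1\{k\in\mathcal L(T,Y)\}\,L(F(k,T,Y),Y).
\]
For fixed $Y$ this integrates a copy of $L(X,Y)$ over an event of probability $\ell/M$. It is thus at most $\PP(U\le\ell/M)$. Hence $G_\rho\ge\E\lceil MU\rceil^\rho\ge M^\rho\,\E U^\rho$. For a full key the first inequality is an equality, so $G_\rho/M^\rho-\E U^\rho\to0$ as $M\to\infty$.

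Let $E$ be an independent standard exponential variable. Under the tilted law, the density of $\xi-E$ given $Y$ is
\[
h_Y(x)=\tE\bigl[e^{x-\xi}\mathbf 1\{\xi>x\}\,\big|\,Y\bigr]\le1 .
\]
Write $\PP_X$ for probability over $X$ with $Y$ fixed, and $m=\prod_jm_j$. Then $\PP_X(L>e^{(1+\rho)x})=m\,e^{-x}h_Y(x)$, and so
\begin{align}
\E U^\rho&=\frac1{1+\rho}\,\E_Y\int_0^\infty\PP_X(L>u)^{1+\rho}du\notag\\
&=e^{-\rho s}\,\tE\int h_Y^{1+\rho}dx.\label{eq:density}
\end{align}
The integral $\int h_Y^{1+\rho}$ is invariant under translations of $\xi$. It is also weakly continuous in the law of $\xi$. Indeed, weak convergence makes the bounded densities $h_Y$ converge almost everywhere, hence in $L^1$.

\emph{The bound~\eqref{eq:moments}.} A density $h$ of variance $\tau^2$ has differential entropy at most $\frac12\ln(2\pi e\tau^2)$. By Jensen's inequality, $\int h^{1+\rho}\ge(2\pi e\tau^2)^{-\rho/2}$. The $\xi_j$ are independent given $Y$. By Lemma~\ref{lem:tilt}, the variance of $h_Y$ thus has tilted mean at most $1+V/\min(1,\rho)^2$. A second use of Jensen's inequality gives~\eqref{eq:moments}.

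For the converse, apply Lemma~\ref{lem:realize} to the uniform law $\mu_j$ on $[-a_j,a_j]$, with $a_j=\theta_j/\max(1,\rho)$. This is allowed, since $e^{\rho s(\mu_j)}<\cosh^{1+\rho}\theta_j=e^{\rho s_j}$. The limiting density $h$ is log-concave, with variance $\tau^2=1+\sum_ja_j^2/3$. Such a density is at most $1/\tau$~\cite[Lemma~5.5]{lv}. So $\int h^{1+\rho}\le\tau^{-\rho}$, as required.

\emph{Lower bound in~\eqref{eq:sharp}.} By a diagonal argument, it suffices to consider models with $s\to\infty$ and $\max_js_j\to0$. Lemma~\ref{lem:tilt} gives $\sum_j\tE\chi(\xi_j)\le(1+o(1))\rho s$. We have $x^2\le v_\rho\chi(x)/\rho$, and $|x|^3/\chi(x)$ is bounded. Hence the unconditional tilted variance of $\xi-E$ is at most some $\tau^2\sim v_\rho s$, and $\sum_j\tE|\xi_j|^3=o(\tau^3)$.

Add an independent Gaussian variable to $\xi-E$ to bring its variance up to $\tau^2$. Let $\bar h$ be the standardized density of the result. Averaging over $Y$ and convolving can only decrease the integral in~\eqref{eq:density}, by convexity. So that integral has tilted mean at least $\tau^{-\rho}\int\bar h^{1+\rho}$. By Lyapunov's central limit theorem, $\int\bar h\phi^\rho\to\int\phi^{1+\rho}$. Hölder's inequality then gives
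\[
\liminf\int\bar h^{1+\rho}\ge\int\phi^{1+\rho}=\frac{(2\pi)^{-\rho/2}}{\sqrt{1+\rho}} .
\]

\emph{Upper bound in~\eqref{eq:sharp}.} Let $\beta$ be the uniform law on a short interval, chosen so that $v'=\rho\int x^2d\beta/\int\chi\,d\beta$ is as close to $v_\rho$ as desired. Put $\lambda=\rho S/\int\chi\,d\beta$ and $\mu=(1-\frac\lambda n)\delta_0+\frac\lambda n\beta$. Then $s(\mu)=S/n+O(n^{-2})$. Apply Lemma~\ref{lem:realize} to $n$ subkeys with $s_j=s(\mu)+n^{-2}$, and let $b\to\infty$ and then $n\to\infty$. We obtain many small leakages of total information $S$. Up to translation, the limiting $\xi$ is compound Poisson, with rate $\lambda$, jump law $\beta$ and variance $v'S$.

Let $h$ be the corresponding density of $\xi-E$. Apart from a term bounded by $e^{-\lambda}$, it has Fourier transform $(e^{\lambda(\hat\beta-1)}-e^{-\lambda})/(1+iv)$. Outside a neighborhood of $0$, this is at most $\lambda|\hat\beta|e^{-\lambda(1-|\hat\beta|)}/|v|$ in modulus, whose integral is exponentially small in $\lambda$. Near $0$ we have $|e^{\lambda(\hat\beta-1)}|\le e^{-c_0\lambda v^2}$ for some $c_0>0$. By Fourier inversion and dominated convergence, the standardized $h$ tends to $\phi$ uniformly as $S\to\infty$. Hence $\int h^{1+\rho}\sim(v'S)^{-\rho/2}\int\phi^{1+\rho}$, and~\eqref{eq:density} completes the proof.
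\end{IEEEproof}

\begin{remark}
When $\ln L$ is exactly normal, $\xi$ has variance $2S/(1+\rho)$. One then gets~\eqref{eq:sharp} with $2/(1+\rho)$ in place of $v_\rho$. Now
\[
\chi(x)=\tfrac{\rho(1+\rho)}2\,x^2\bigl(1+\tfrac{\rho-1}3x+O(x^2)\bigr),
\]
so $v_\rho>2/(1+\rho)$ unless $\rho=1$. At the order $\alpha=\frac1{1+\rho}$, guessing entropy is thus the only moment whose worst case is Gaussian for every $S$. For the other moments and large $S$, Poisson leakage is worse.
\end{remark}

\subsection{$G_\rho$ vs.\ Mutual Information for Additive Noise}

Let now $Y_j=f_j(X_j)+Z_j$ in $\R^d$, with arbitrary functions $f_j$. The noises $Z_j$ are independent, with a common density $q$. We assume that $q$ is even and has finite Fisher information, meaning that $\sqrt q$ has a weak gradient in $L^2$. The Fisher matrix $J=4\int\nabla\!\sqrt q\,(\nabla\!\sqrt q)^{\top}$ is then positive definite. Put $I_j=I(X_j;Y_j)$ and $I=\sum_jI_j$.

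\begin{theorem}\label{th:additive}
For every such $q$ and all $\rho,\varepsilon>0$, there are $\iota,c_1>0$ with the following property. For a uniform key under (A), if $I_j\le\iota$ for all $j$, then
\begin{align}
G&\ge\tfrac12+M\,Q\Bigl(\sqrt{(1+\varepsilon)\bigl(I+\tfrac12\max\nolimits_jI_j\bigr)}\Bigr),\label{eq:shannon}\\
G_\rho&\ge c_1M^\rho\exp\Bigl(-(1+\varepsilon)\frac{\rho I}{1+\rho}\Bigr).\label{eq:shannonrho}
\end{align}
For every such $q$ and every $I_0>0$, there are full keys with $\max_jI_j\to0$ and $I\to I_0$ such that $G/M\to Q(\sqrt{I_0})$ and $\limsup G_\rho/M^\rho\le e^{-\rho I_0/(1+\rho)}$.
\end{theorem}

The optimal bounds of~\cite{br} for unrestricted leakage decay as $e^{-\rho I}$. For large $I$, Theorem~\ref{th:additive} therefore multiplies the number of traces that mutual information can certify by almost $1+\rho$.

The proof rests on the next lemma. The relation $I_\alpha\approx\alpha I$ is classical for very noisy channels~\cite{gallager}, as is the expansion of $I$ for weak signals~\cite{prelov}. We need an inequality that is uniform over all inputs, including rare signals of large amplitude.

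\begin{lemma}\label{lem:additive}
Let $Z$ have density $q$, and let $0<\alpha<1$. Uniformly over finite-valued inputs $A$ independent of $Z$, as $I(A;A+Z)\to0$,
\[
I_\alpha(A;A+Z)\le(\alpha+o(1))\,I(A;A+Z).
\]
\end{lemma}

\begin{IEEEproof}
Write $q_a=q(\cdot-a)$. If $\kappa$ is a bounded continuous function on $[0,\infty]$, then as $a\to0$,
\begin{equation}\label{eq:local}
\int\kappa\Bigl(\frac{q_a}q\Bigr)(\sqrt{q_a}-\sqrt q)^2=\Bigl(\frac{\kappa(1)}4+o(1)\Bigr)a^\top\!Ja .
\end{equation}
To see this, take a sequence with $a/|a|\to u$. Then $(\sqrt{q_a}-\sqrt q)/|a|$ tends in $L^2$ to $-\langle u,\nabla\!\sqrt q\rangle$, which vanishes almost everywhere on $\{q=0\}$. Along a subsequence, $q_a/q\to1$ almost everywhere on $\{q>0\}$. Dominated convergence gives~\eqref{eq:local}.

Define
\[
\mathcal H(a)=\frac{1-\int q_a^\alpha q^{1-\alpha}}{\alpha(1-\alpha)} .
\]
This function is bounded and continuous. It is positive for $a\neq0$ and has a positive limit at infinity. By~\eqref{eq:local}, $\mathcal H(a)\sim\frac12a^\top\!Ja$ as $a\to0$. Chebyshev's integral inequality for $e^{\alpha t}$ and $e^{(1-\alpha)t}$, between $\ln x$ and $\ln y$, gives
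\[
(x^\alpha-y^\alpha)(x^{1-\alpha}-y^{1-\alpha})\le\alpha(1-\alpha)(x-y)\ln\frac xy .
\]
Integrate this with $x=q_a$ and $y=q$. As $q$ is even, a reflection exchanges these two densities. We obtain a bound by the relative entropy:
\begin{equation}\label{eq:HD}
\mathcal H(a)\le D(q_a\|q).
\end{equation}
By Hölder's inequality, $\int\E[q_A^\alpha]\,q^{1-\alpha}\le e^{-(1-\alpha)I_\alpha}$, so that $1-e^{-(1-\alpha)I_\alpha}\le\alpha(1-\alpha)\,\E\mathcal H(A)$. Let $Y=A+Z$, fix $\varepsilon>0$, and take any sequence of inputs with $I(A;Y)\to0$. It now suffices to show that, after translating $A$, eventually
\begin{equation}\label{eq:goal}
I(A;Y)\ge(1-\varepsilon)\,\E\mathcal H(A).
\end{equation}

\emph{Splitting the input.} Let $q_Y$ be the density of $Y$. Pinsker's inequality gives $\E\|q_A-q_Y\|_1\to0$. So the difference of two independent copies of $A$ tends to $0$ in probability. After a translation, $A\to0$ in probability. Fix a small $\delta>0$, to be chosen below, and let $\mathcal B$ be the event $|A|\le\delta$. Translate $A$ again, by $\E[A|\mathcal B]\to0$. Then $\E[A|\mathcal B]=0$ and $q_Y\to q$ in $L^1$. Eventually $|A|\le2\delta$ on $\mathcal B$ and $|A|\ge\delta/2$ outside $\mathcal B$. A mixture minimizes the mean divergence from its components, so
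\begin{equation}\label{eq:split}
I(A;Y)\ge\PP(\mathcal B)\,I(A;Y|\mathcal B)+\E\bigl[D(q_A\|q_Y);\mathcal B^c\bigr].
\end{equation}

\emph{Large amplitudes.} Eventually $D(q_a\|q_Y)\ge(1-\varepsilon)\mathcal H(a)$ for all $|a|\ge\delta/2$. Otherwise there is a subsequence of violating points $a$ that converges or tends to infinity. If it converges, lower semicontinuity of relative entropy and~\eqref{eq:HD} give a contradiction. If it tends to infinity, then $\|q_a-q_Y\|_1\to2$. Hence $D(q_a\|q_Y)\to\infty$, which is again a contradiction.

\emph{Small amplitudes.} Let $\psi:\R^d\to\R^d$ be smooth with compact support, and let $\delta$ be so small that $2\delta\|\psi\|_\infty\le\frac12$. For each $y$, the weights $1+\langle a,\psi(y)\rangle$ turn the law of $A$ given $\mathcal B$ into another probability law. The Gibbs inequality gives
\[
I(A;Y|\mathcal B)\ge\E\bigl[\ln(1+\langle A,\psi(A+Z)\rangle)\,\big|\,\mathcal B\bigr].
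\]
Let $\psi_0=-\nabla q/q$. By Taylor's formula and integration by parts, $\E\ln(1+\langle a,\psi(a+Z)\rangle)$ equals
\begin{multline*}
\langle a,\E\psi(Z)\rangle+\tfrac12a^\top\!Ja\\
-\tfrac12\E\langle a,\psi(Z)-\psi_0(Z)\rangle^2+O(|a|^3),
\end{multline*}
with a constant depending only on $\psi$. The first term has mean zero given $\mathcal B$. Choose $\psi$ close to $\psi_0$ in $L^2(q)$, and then $\delta$ small. The other terms then add up to at least $(1-\varepsilon)\mathcal H(a)$ for $|a|\le2\delta$. These choices do not depend on $A$. Inserting both estimates into~\eqref{eq:split} proves~\eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:additive}]
At order $1/2$, Lemma~\ref{lem:additive} gives $\theta_j^2\le(1+\varepsilon)I_j/2$ when $\iota$ is small. So~\eqref{eq:shannon} follows from~\eqref{eq:gauss}. At order $\alpha=\frac1{1+\rho}$ the lemma gives $s\le(1+\varepsilon/2)\alpha I$ and $V=O(I)$. So~\eqref{eq:shannonrho} follows from~\eqref{eq:moments}, the polynomial factor being absorbed in the exponential.

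For the last claim, let $n$ one-bit subkeys leak as $\pm a+Z_j$, with $n\,a^\top\!Ja=2I_0$. The three quantities $I_j$, $1-\Lambda_j(v)$ and $1-e^{-\rho s_j}$ have the form~\eqref{eq:local} with shift $2a$. Their values of $\kappa(1)$ are $\frac12$, $\frac{1+v^2}4$ and $\frac{1-\alpha}2$. As $n\to\infty$ we get $I\to I_0$, $\Lambda\to e^{-(1+v^2)I_0/2}$ and $s\to\alpha I_0$. We conclude by~\eqref{eq:exact}, and by~\eqref{eq:density} with $h_Y\le1$.
\end{IEEEproof}

\begin{remark}
The assumption of finite Fisher information cannot be dropped. A bit in uniform noise passes through an erasure channel. Many such bits give $2G/M\to e^{-I_0/(2\ln2)}$, which violates~\eqref{eq:shannon} for small $\varepsilon$ and large $I_0$.
\end{remark}

\subsection{Evaluation in the Hamming Weight Leakage Model}

For Gaussian noise of variance $\varsigma^2$ per coordinate, and with $X_j'$ an independent copy of $X_j$,
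\begin{equation}\label{eq:hw}
\Lambda_j(v)=\E\exp\Bigl(-(1+v^2)\frac{|f_j(X_j)-f_j(X_j')|^2}{8\varsigma^2}\Bigr).
\end{equation}
Jensen's inequality gives $\Lambda_j(v)\ge\Lambda_j(0)^{1+v^2}$. In this case no correction is needed: $G\ge\frac12+MQ(\sqrt{2s})$ at every noise level.

Suppose that the $16$ first-round S-box outputs of AES-128 leak their Hamming weights in $n_0$ traces with uniform plaintexts. The difference in~\eqref{eq:hw} is a centered binomial variable with parameters $(16,\frac12)$, so $\Lambda_j$ is a sum of $17$ terms. For one trace, \eqref{eq:exact} is then the exact guessing entropy of the $128$-bit key. In general $s_j\le1/(2\varsigma^2)$, so that
\[
G\ge\tfrac12+2^{128}\,Q(4\sqrt{n_0}/\varsigma).
\]
For $\varsigma=100$ this certifies $G\ge2^{80}$ up to $37\,800$ traces. The bounds of~\cite{br}, applied to the summed informations, reach about $20\,200$ traces for $\alpha=1$ and about $37\,000$ for $\alpha=\frac12$. At order $1/2$ the gain in traces is thus modest, but it closes the gap: as $\varsigma\to\infty$ with $n_0/\varsigma^2$ fixed, an ideal cipher attains our bound within half a guess.

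\subsection{Evaluation in the Random Probing Model}

For a full key, \eqref{eq:exact} and $\Lambda\le e^{-s}$ give Boztaş's inequality $2G-1\le Me^{-s}$~\cite{boztas}. Equality requires $\Lambda$ to be constant. This happens exactly when almost every posterior is uniform on its support, as in the random probing model. We thus recover the identity between $G$ and the Rényi entropy of order $1/2$ that Béguinot and Rioul found in that model~\cite[Thm.~4]{br}. Formula~\eqref{eq:exact} is its extension to arbitrary channels. By Corollary~\ref{cor:limit}, random probing and Gaussian leakage are the two ends of the range of many small leakages. Their guessing entropies differ by the factor $1/R(\sqrt{2S})$, which grows as $\sqrt{\pi S}$.

\section{Conclusion}

The guessing entropy of a full key is an exact function of the complex-order informations of its subkeys. For many small independent leakages with a given total information of order $1/2$, Gaussian leakage minimizes it. Under symmetric additive noise of finite Fisher information, the same holds for a given total mutual information. In these settings the normal approximation is a security guarantee, and no better guarantee is possible.

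Three points are left open. We have not found the exact optimum for a fixed number $n\ge2$ of leakages. For $\rho\neq1$ we know $\gamma_\rho(S)$ sharply only as $S\to\infty$. Finally, the threshold $\iota$ in Theorem~\ref{th:additive} comes from a compactness argument and is not explicit.

\end{document}
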